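# A Short Proof of the Regret Bound for `uncertain-UCB`

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider stochastic bandits in which the learner is content with any arm whose mean reaches a known threshold $S$. Rouyer, Ortner and Auer (2026) proved that the satisficing pseudo-regret of their algorithm `uncertain-UCB` is bounded independently of the horizon, and grows only logarithmically in the inverse of the excess gap $\Delta_*$ between the best arm and the threshold. We give a self-contained proof of this theorem in about a page. It rests on one deterministic counting lemma, applied once at the mean of an insufficient arm and once at the threshold. With the same algorithm, tuning and assumptions, an insufficient arm with suboptimality gap $\Delta_i$ is played at most $112\,\Delta_i^{-2}\ln(88K/\Delta_*^2)+14$ times in expectation, where $K$ is the number of arms. The original leading constant was $1294$. The guarantees for the non-realizable and transitional regimes follow in a few more lines.

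## 1. Introduction

In a stochastic multi-armed bandit problem, a learner repeatedly chooses among arms with unknown reward distributions and sees only the rewards of its own choices. To compete with the best arm it must keep exploring, and its regret grows with time. A satisficing learner only has to reach a given level $S$. If some arm has mean above $S$, exploration can eventually stop, and the total expected shortfall with respect to $S$ can stay bounded (Michel et al., 2023; Feng et al., 2025).

The bounds in those two papers grow polynomially in $1/\Delta_*$, where $\Delta_*$ is the margin by which the best arm exceeds $S$. Rouyer et al. (2026) made this dependence logarithmic. Their algorithm `uncertain-UCB` modifies `UCB1` (Auer et al., 2002) so that the confidence bonus depends on the number of *uncertain rounds* instead of the elapsed time. A round is uncertain if a lower confidence bound for the played arm lies below $S$.

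The difficulty in the analysis is that this counter couples all arms. It determines which arm is played, and every arm can increase it. The original proof uses eleven lemmas (B.2, C.2–C.4 and C.6–C.12 of that paper). It divides the arms into two classes, derives tail bounds for the contribution of each class to the counter, peels over the size of the largest contribution, and solves for sample sizes with the Lambert $W$ function.

One observation makes these steps unnecessary. Suppose that the index of the best arm is at least its mean $\mu_*$. In an uncertain round, the confidence interval of the played arm then reaches from below $S$ up to $\mu_*$, so its width exceeds $\Delta_*$. This width depends only on counts, and not on the arm's empirical or true mean. The counter can therefore be bounded *without any concentration inequality for arms other than the best one*.

This paper makes the following contributions:

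- We give a short proof of the main upper bound of Rouyer et al. (2026), their Theorem 4.1, including its explicit form, their Theorem C.1. The constants are smaller, and all parameters $C_1,C_2\ge4$ are allowed. This is Theorem 3.1.

- From the first step of the same proof we obtain their Theorem 4.2, on the non-realizable and transitional regimes. This is Theorem 3.2.

We do not revisit their lower bounds, which already have short change-of-measure proofs.

### 1.1. Related Literature

Bounded regret under prior knowledge of the optimal mean was studied by Bubeck et al. (2013) and Garivier et al. (2019). For satisficing bandits, Hüyük & Tekin (2021) gave a time-independent bound in terms of the distances from the insufficient arms to the threshold. Michel et al. (2023) and Feng et al. (2025) combined time-independent bounds with standard regret guarantees when the threshold cannot be reached. Recent extensions treat nonstationary rewards (Zhang et al., 2026) and knapsack constraints (Feng et al., 2026).

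The closest work is Rouyer et al. (2026), which contains the only earlier analysis of `uncertain-UCB` that we know of. Besides the algorithm and the theorems, we owe two ideas to that paper: the counter should be polynomial in $K/\Delta_*$, and an insufficient arm is rarely played outside uncertain rounds. None of its lemmas is used below.

Our tools also have precedents. Summarizing the worst deviation of an arm by one random variable is a device used by Lattimore (2015), and in the analysis of MOSS by Lattimore & Szepesvári (2020, Chapter 9). Inspecting the last round in which an arm is played is standard for `UCB1` (Slivkins, 2019, Chapter 1). Arguments showing that a sampled arm must have a wide confidence interval are familiar from best-arm identification (Kalyanakrishnan et al., 2012). What we add is Lemma 4.2, which controls both the counter and the plays of insufficient arms on every sample path.

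## 2. Problem Setting and Notation

There are $K\ge2$ arms with means $\mu_1,\dots,\mu_K$, a threshold $S$ and a horizon $T\ge2$. Each arm $i$ has an infinite sequence of i.i.d. rewards, and its $n$-th play reveals the $n$-th of them. Let $\hat\mu_{i,n}$ be the average of the first $n$. The rewards are sub-Gaussian, and we use only that for all $n\ge1$ and $\varepsilon\ge0$,

$$
\mathbb P[\hat\mu_{i,n}\ge\mu_i+\varepsilon]\le e^{-n\varepsilon^2/2},
\qquad
\mathbb P[\hat\mu_{i,n}\le\mu_i-\varepsilon]\le e^{-n\varepsilon^2/2}.
\tag{1}
$$

By continuity of the right-hand sides, it makes no difference whether the events are written with strict inequalities.

Fix an optimal arm $i^*$, with mean $\mu_*$. The *suboptimality*, *insufficiency* and *excess* gaps are

$$
\Delta_i=\mu_*-\mu_i,\qquad \widetilde\Delta_i=S-\mu_i,\qquad \Delta_*=\mu_*-S.
$$

Arm $i$ is *insufficient* if $\mu_i<S$, and the problem is *realizable* if $\Delta_*>0$.

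We write $i(t)$ for the arm played in round $t$ and $n_i(t)$ for the number of plays of arm $i$ before round $t$, and set $\hat\mu_i(t)=\hat\mu_{i,n_i(t)}$. The pseudo-regret and the satisficing pseudo-regret are

$$
R_T=\sum_{i:\Delta_i>0}\Delta_i\,\mathbb E[n_i(T+1)],
\qquad
\mathcal R_T^S=\sum_{i:\widetilde\Delta_i>0}\widetilde\Delta_i\,\mathbb E[n_i(T+1)].
$$

## 3. The Algorithm and Its Guarantees

> **Algorithm 1** `uncertain-UCB` (Rouyer et al., 2026)
>
> **Input:** $K$, $S$ and parameters $C_1,C_2$.
>
> In rounds $1,\dots,K$, play each arm once. These rounds count as uncertain.
>
> In each round $t>K$:
>
> 1. Let $n_0(t)$ be the number of uncertain rounds before $t$.
> 2. Play an arm $j=i(t)$ that maximizes $u_j(t)=\hat\mu_j(t)+\sqrt{C_1\ln\big(n_j(t)\,n_0(t)\big)/n_j(t)}$.
> 3. Count the round as uncertain if $\hat\mu_j(t)<S+\sqrt{C_2\ln (n_j(t))/n_j(t)}$.

Ties are broken arbitrarily. The test in step 3 is undefined for an arm without samples, so the first $K$ rounds need a convention. Counting them as uncertain keeps $\ln n_0(t)$ well defined. Appendix B shows that the choice does not matter.

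**Theorem 3.1.** *Let $C_1,C_2\ge4$. On any realizable problem, for all $T\ge2$ and every insufficient arm $i$,* `uncertain-UCB` *satisfies*

$$
\mathbb E[n_i(T+1)]\le\frac{8(C_1+4)}{\Delta_i^2}\ln\left(\frac{4(C_1+C_2)K}{\Delta_*^2}\right)+14.
$$

*In particular, for $C_1=10$ and $C_2=12$,*

$$
\mathcal R_T^S\le\sum_{i:\widetilde\Delta_i>0}\left(112\,\frac{\widetilde\Delta_i}{\Delta_i^2}\ln\left(\frac{88K}{\Delta_*^2}\right)+14\,\widetilde\Delta_i\right)
=O\left(\sum_{i:\widetilde\Delta_i>0}\left(\frac{\widetilde\Delta_i}{\Delta_i^2}\ln\frac K{\Delta_*}+\widetilde\Delta_i\right)\right).
\tag{2}
$$

No upper bound on the gaps is assumed. Appendix A checks that (2) implies both forms of the original theorem, even when the logarithms are negative.

The second theorem covers thresholds that are out of reach, or too close to $\mu_*$ to be resolved within $T$ rounds.

**Theorem 3.2.** *Let $C_1,C_2\ge4$ and $T\ge2$. Suppose that the problem is non-realizable, or that it is realizable with $T\le C_1/(4\Delta_*^2)$ (the transitional case). Then* `uncertain-UCB` *satisfies*

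$$
R_T\le\sum_{i:\Delta_i>0}\left(8C_1\frac{\ln T}{\Delta_i}+6\Delta_i\right).
$$

*On every realizable problem it also satisfies*

$$
\mathcal R_T^S\le\sum_{i:\widetilde\Delta_i>0}\left(8C_1\frac{\widetilde\Delta_i}{\Delta_i^2}\ln T+6\widetilde\Delta_i\right).
$$

## 4. Analysis of the `uncertain-UCB` Algorithm

Throughout, $C_1,C_2\ge4$. Let $N=n_0(T+1)$ be the total number of uncertain rounds, so that $2\le N\le T$.

The first lemma says that the index of the best arm is optimistic after a few uncertain rounds, and remains so.

**Lemma 4.1.** *There is a random variable $Z\ge1$ with $\mathbb E[Z]\le3$ such that $u_{i^*}(t)\ge\mu_*$ in every round $t>K$ with $n_0(t)\ge Z$.*

The second lemma counts the rounds in which arm $j$ is played while a lower confidence bound for it lies below a level $x$. Define

$$
L_j(x,c)=\#\left\{K<t\le T:\ i(t)=j,\ \ \hat\mu_j(t)<x+\sqrt{c\,\frac{\ln n_j(t)}{n_j(t)}}\right\}.
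$$

**Lemma 4.2.** *Let $x\le S$, $x<\mu_*$ and $0\le c\le C_2$. For every arm $j$ and on every sample path,*

$$
L_j(x,c)\le Z+\frac{4(C_1+c)\ln N}{(\mu_*-x)^2}.
$$

We first deduce Theorem 3.1, and then prove the lemmas.

### 4.1. Upper Bound in the Realizable Case

*Proof of Theorem 3.1.* We apply Lemma 4.2 at two levels.

**The level $x=\mu_i$.** Let $i$ be any arm with $\mu_i<S$ and $\mu_i<\mu_*$. Every play of $i$ after the first is either counted by $L_i(\mu_i,4)$, or occurs at a sample size $n$ with $\hat\mu_{i,n}\ge\mu_i+\sqrt{4\ln(n)/n}$. Different plays occur at different sample sizes. By (1), the expected number of plays of the second kind is therefore at most $\sum_{n\ge1}n^{-2}\le2$. Adding the first play and using Lemma 4.2 with $\mathbb E[Z]\le3$ gives

$$
\mathbb E[n_i(T+1)]\le 6+\frac{4(C_1+4)}{\Delta_i^2}\,\mathbb E[\ln N].
\tag{3}
$$

This step does not use realizability.

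**The level $x=S$.** Now let $\Delta_*>0$, and write $C=C_1+C_2$. Every uncertain round $t>K$ is counted by $L_{i(t)}(S,C_2)$. Lemma 4.2 and $\max\{1,\ln N\}\le\sqrt N$ give

$$
N\le K+\sum_{j=1}^K L_j(S,C_2)
\le K\left(1+Z+\frac{4C\ln N}{\Delta_*^2}\right)
\le K\left(1+Z+\frac{4C}{\Delta_*^2}\right)\sqrt N.
\tag{4}
$$

Dividing by $\sqrt N$ and taking expectations yields $\mathbb E[\sqrt N]\le4K(1+C/\Delta_*^2)$. By Jensen's inequality and $\ln(1+y)\le\ln y+1/y$,

$$
\mathbb E[\ln N]\le2\ln\mathbb E[\sqrt N]
\le2\ln\left(\frac{4CK}{\Delta_*^2}\right)+\frac{2\Delta_*^2}{C}.
$$

Insert this into (3). Since $\Delta_*\le\Delta_i$ and $C_1+4\le C$, the last term contributes at most $8$. This proves the bound on $\mathbb E[n_i(T+1)]$. Multiplying by $\widetilde\Delta_i$ and summing gives (2). $\square$

### 4.2. Proofs of Lemmas 4.1 and 4.2

*Proof of Lemma 4.1.* Write $a_+=\max\{a,0\}$ and set

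$$
Z=\sup_{n\ge1}\ \frac1n\exp\left(\frac{n\,(\mu_*-\hat\mu_{i^*,n})_+^2}{C_1}\right).
$$

The term $n=1$ shows that $Z\ge1$. For $z\ge1$, the inequality $z\ge Z$ is equivalent to

$$
\hat\mu_{i^*,n}+\sqrt{C_1\ln(nz)/n}\ \ge\ \mu_*\qquad\text{for all }n\ge1.
$$

Taking $z=n_0(t)$ and $n=n_{i^*}(t)$ proves the claim about $u_{i^*}(t)$. For fixed $z\ge1$, a union bound, (1) and $C_1\ge4$ give

$$
\mathbb P[Z>z]\le\sum_{n\ge1}(nz)^{-C_1/2}\le 2z^{-2}.
$$

Hence $\mathbb E[Z]\le1+\int_1^\infty2z^{-2}\,dz=3$. $\square$

*Proof of Lemma 4.2.* Since $x\le S$ and $c\le C_2$, every round counted by $L_j(x,c)$ is uncertain and increases the counter. The values of $n_0(t)$ in these rounds are therefore distinct integers in $[1,N]$. In particular, at most $Z$ of these rounds have $n_0(t)<Z$.

Let $m\le N$ be the number of the remaining ones. We may assume $m\ge1$. Let $t$ be the last of them, and put $n=n_j(t)$. Before round $t$, arm $j$ was played once at the start and in the other $m-1$ of these rounds, so $n\ge m$. By Lemma 4.1, the selection rule and the definition of $L_j(x,c)$,

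$$
\mu_*\le u_{i^*}(t)\le u_j(t)<x+\sqrt{c\,\frac{\ln n}{n}}+\sqrt{C_1\frac{\ln(nN)}{n}}.
$$

The sequence $k\mapsto\ln(kN)/k$ is nonincreasing on the positive integers, because $(1+1/k)^k\le2k\le kN$. Together with $(a+b)^2\le2a^2+2b^2$ and $m\le N$, this gives

$$
(\mu_*-x)^2
\le2(C_1+c)\frac{\ln(nN)}{n}
\le2(C_1+c)\frac{\ln(mN)}{m}
\le\frac{4(C_1+c)\ln N}{m}.
$$

Solving for $m$ completes the proof. $\square$

### 4.3. Upper Bound in the Non-Realizable and Transitional Cases

*Proof of Theorem 3.2.* Using $N\le T$ and $4(C_1+4)\le8C_1$ in (3), we get

$$
\mathbb E[n_i(T+1)]\le 6+\frac{8C_1\ln T}{\Delta_i^2}
\tag{5}
$$

for every arm that is both insufficient and suboptimal. In a realizable problem this covers all insufficient arms, which gives the bound on $\mathcal R_T^S$. In a non-realizable problem it covers all suboptimal arms, which gives the bound on $R_T$.

In the transitional case, the remaining suboptimal arms have $0<\Delta_i\le\Delta_*$. Each of them is played at most $T\le C_1/(4\Delta_*^2)\le C_1/(4\Delta_i^2)$ times. Since $T\ge2$, they satisfy (5) as well, and the bound on $R_T$ follows. $\square$

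## 5. Conclusion

The guarantees of `uncertain-UCB` reduce to two inequalities. Inequality (3) is the usual bound for `UCB1`, with the horizon replaced by the number of uncertain rounds. Inequality (4) bounds that number in terms of its own logarithm whenever $\Delta_*>0$. Both come from the same counting lemma. The only tail bounds needed are for the lower tail of one optimal arm and the upper tail of the arm whose plays are being counted.

## References

Auer, P., Cesa-Bianchi, N., and Fischer, P. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 47:235–256, 2002.

Bubeck, S., Perchet, V., and Rigollet, P. Bounded regret in stochastic multi-armed bandits. In *COLT*, 2013.

Feng, Q., Ma, T., and Zhu, R. Satisficing regret minimization in bandits. In *ICLR*, 2025. Extended version: arXiv:2406.06802.

Feng, Q., Ma, T., and Zhu, R. Satisficing regret minimization in bandits with knapsacks. arXiv:2610.39321, 2026.

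Garivier, A., Ménard, P., and Stoltz, G. Explore first, exploit next: The true shape of regret in bandit problems. *Mathematics of Operations Research*, 44(2):377–399, 2019.

Hüyük, A. and Tekin, C. Multi-objective multi-armed bandit with lexicographically ordered and satisficing objectives. *Machine Learning*, 110:1233–1266, 2021.

Kalyanakrishnan, S., Tewari, A., Auer, P., and Stone, P. PAC subset selection in stochastic multi-armed bandits. In *ICML*, 2012.

Lattimore, T. Optimally confident UCB: Improved regret for finite-armed bandits. arXiv:1507.07880, 2015.

Lattimore, T. and Szepesvári, C. *Bandit Algorithms*. Cambridge University Press, 2020.

Michel, T., Hajiabolhassan, H., and Ortner, R. Regret bounds for satisficing in multi-armed bandit problems. *Transactions on Machine Learning Research*, 2023.

Rouyer, C., Ortner, R., and Auer, P. Understanding the gaps in satisficing bandits. In *ICML*, PMLR 306, 2026.

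Slivkins, A. Introduction to multi-armed bandits. *Foundations and Trends in Machine Learning*, 12(1–2):1–286, 2019.

Zhang, Y., Zhu, R., and Xie, Q. On the peril of (even a little) nonstationarity in satisficing regret minimization. arXiv:2603.18514, 2026.

## A. Comparison with the Original Bounds

**The explicit form.** In Theorem C.1 of Rouyer et al. (2026), the coefficient of $\widetilde\Delta_i$ is

$$
\frac{1294\ln y}{\Delta_i^2}+\frac{54336}{K}+16,\qquad\text{where } y=\frac{640K}{\Delta_*^2}.
$$

From $\ln y\ge-1/y$ and $\Delta_i\ge\Delta_*$ we get $\Delta_i^{-2}\ln y\ge-1/(640K)$. The coefficient in (2) is therefore at most

$$
\frac{112\ln y}{\Delta_i^2}+14\le\frac{1294\ln y}{\Delta_i^2}+\frac2K+14,
$$

which is smaller on every instance.

**The $O$-form.** Let $a=\Delta_i^{-2}\ln(K/\Delta_*)$. If $\Delta_*\le1$, then $88K/\Delta_*^2\le(K/\Delta_*)^8$, so the coefficient in (2) is at most $896a+14$. If $\Delta_*>1$, it is at most $112(a+\ln88)+14$, and $a\ge-1/(K\Delta_*)\ge-1/2$. In both cases it is at most an absolute constant times $a+1$. This is the $O$-form in (2), which is the bound of their Theorem 4.1 without the redundant term $\widetilde\Delta_i/K$.

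## B. Other Conventions for the Counter

The proofs use the rule for updating the counter only through $2\le N\le T$ and two facts:

1. In the rounds counted by $L_j(x,c)$, the values of $n_0(t)$ are distinct integers in $[1,N]$.
2. $N\le K+\sum_jL_j(S,C_2)$.

Under the conventions below the counter can be zero. We then replace $n_0(t)$ by $\max\{1,n_0(t)\}$ in the index, and set $N=\max\{2,n_0(T+1)\}$.

**Some or all initial rounds are not counted.** At most one uncertain round $t>K$ has $n_0(t)=0$. Leave it out of the counts $L_j$, so that fact 1 holds. Such a round exists only if no initial round was counted, so fact 2 holds too. The omitted round adds at most one play to (3). The constants $6$ and $14$ become $7$ and $15$, and the bounds still imply the original ones.

**The test is applied after the new reward is observed.** Keep the definition of $L_j$. For each round counted by $L_j(x,c)$, the preceding play of arm $j$ was uncertain, which gives fact 1. If a play of $j$ is uncertain and is not its last, then the next play of $j$ is counted by $L_j(S,C_2)$, which gives fact 2. All bounds hold unchanged.
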